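\documentclass[1p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\newcommand{\J}{\mathcal{J}}
\newcommand{\lr}{\underline{r}}
\newcommand{\ur}{\overline{r}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}

\begin{document}

\begin{frontmatter}

\title{Robust Single Machine Makespan Scheduling with Release Date and Processing Time Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bachtler, Krumke and Le solved the Gamma-robust single machine makespan problem in $O(n\log n)$ time when only the release dates are uncertain. We allow the processing times to be uncertain as well. The maximum regret can still be minimized in $O(n\log n)$ time if the processing times have a continuous budget, which includes interval uncertainty, and in $O(\Gamma n\log n)$ time if at most $\Gamma$ of them deviate. One budget shared by all parameters costs a further factor $\log n$. The absolute criterion takes $O(n\log n)$ time in all these settings. We also show that computing the optimal regret in almost linear time for all discrete budgets would give almost quadratic triangle detection.
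\end{abstract}

\end{frontmatter}

\section{Introduction}

Sequencing jobs with release dates on one machine so as to finish as early as possible is among the basic problems of scheduling theory. With exact data it is solved by sorting~\cite{Lenstra77}. Background on this problem and its relatives can be found in~\cite{Brucker07}.

A sequence often has to be fixed before the data are known. Robust optimization~\cite{Kouvelis97} then rates it by its worst makespan over a set of scenarios (absolute criterion), or by its worst loss against a planner who knows the scenario (regret criterion). In the Gamma-robust model of Bertsimas and Sim~\cite{Bertsimas03}, a budget limits the deviation from the nominal data. A \emph{continuous} budget bounds the total deviation, and a \emph{discrete} budget bounds the number of deviating parameters.

The closest earlier work is that of Bachtler, Krumke and Le~\cite{Bachtler20}. They obtain $O(n\log n)$ algorithms for both criteria and both kinds of budget, provided that all processing times are known. Uncertain processing times have been studied for maximum lateness, which becomes our problem when the sequence is reversed and each due date $d_j$ is replaced by the release date $\text{const}-d_j$. For interval processing times and due dates, without a budget, Kasperski~\cite{Kasperski05} minimizes the maximum regret in $O(n^4)$ time, and Brauner, Finke and Shafransky~\cite{Brauner17} reduce this to $O(n^3)$. Further algorithms for maximum cost objectives with interval data appear in~\cite{Fridman20,Volgenant10}. This line of work admits precedence constraints, which we do not treat, and builds on Lawler's quadratic time rule~\cite{Lawler73}. Budgeted processing times are studied under the absolute criterion in~\cite{Bougeret19,Goldberg26,Tadayon15}. For the regret criterion with both types of parameters uncertain, we know of no earlier polynomial algorithm under a budget, and of no subquadratic one for intervals.

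We remove the assumption of known processing times from~\cite{Bachtler20}. Release dates and processing times may have separate budgets or share one. Our running times for the regret criterion are as follows, where $\Gamma$ is the budget that applies to the processing times.
\begin{center}
\begin{tabular}{l|cc}
 & continuous budget $\Gamma$ & discrete budget $\Gamma$\\ \hline
separate budgets & $O(n\log n)$ & $O(\Gamma n\log n)$\\
shared budget & $O(n\log^2 n)$ & $O(\Gamma n\log^2 n)$
\end{tabular}
\end{center}
The first entry contains the regret result of~\cite{Bachtler20}, with the same running time. It also solves Kasperski's problem without precedence constraints in $O(n\log n)$ time, which is optimal for comparison-based algorithms. The main new ingredient is a dominance property: once a job has been scheduled, every job with a smaller latest release date can follow without increasing the regret.

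Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:absolute} settles the absolute criterion. The regret criterion is solved for separate budgets in Section~\ref{sec:regret} and for a shared budget in Section~\ref{sec:shared}. Section~\ref{sec:lower} gives evidence that the factor $\Gamma$ cannot be removed entirely.

\section{Notation and the General Framework}
\label{sec:notation}

Let $\J=\{1,\dots,n\}$ be the set of jobs. A \emph{scenario} $(r,p)$ specifies release dates $r_j\ge0$ and processing times $p_j\ge0$. We write $p(S)=\sum_{j\in S}p_j$, and likewise for other vectors, and we abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ by $S+k$ and $S-k$. A schedule is a permutation $\pi$, where $\pi(i)$ is the job in position~$i$. Jobs run without preemption and as early as possible, so the makespan is
\begin{align}\label{eq:cmax}
C_{\max}(\pi,r,p)=\max_{1\le i\le n}\bigl\{r_{\pi(i)}+p(\{\pi(i),\dots,\pi(n)\})\bigr\}.
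\end{align}
Its minimum over all schedules is denoted by $M(r,p)$. It is attained by the Earliest Release Date (ERD) order, with ties broken arbitrarily~\cite{Lenstra77}. By~\eqref{eq:cmax}, raising one parameter by $\varepsilon\ge0$ raises $M$ by an amount in $[0,\varepsilon]$. We use this fact throughout.

In the robust problem, $r_j\in[\lr_j,\ur_j]$ and $p_j\in[\lp_j,\up_j]$, and we put $w_j=\up_j-\lp_j$. The \emph{deviation} of a parameter is its excess over its lower bound. A continuous budget bounds the sum of the deviations in a group of parameters. A discrete budget is a positive integer that bounds the number of nonzero deviations. Let $Q$ be the set of release date vectors that respect some budget of either kind. Within the given intervals, let
\begin{align*}
P_1=\Bigl\{\,p \Bigm| \sum_{j\in\J}(p_j-\lp_j)\le\Gamma\,\Bigr\},\qquad
P_2=\bigl\{\,p \bigm| |\{j: p_j\ne\lp_j\}|\le\Gamma\,\bigr\}.
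\end{align*}
The uncertainty sets with \emph{separate budgets} are $U_1=Q\times P_1$ and $U_2=Q\times P_2$. The sets $V_1$ and $V_2$ with a \emph{shared budget} consist of the scenarios in which all $2n$ parameters together respect the continuous or the discrete budget $\Gamma$, respectively. The two settings of~\cite{Bachtler20} are the case $w=0$, and interval uncertainty is $U_1$ with large budgets.

If the release dates are subject to a continuous budget, we lower each $\ur_j$ until $\ur_j-\lr_j$ is at most that budget. This loses no scenario. Let $r^{j,x}$ be the vector $\lr$ with its $j$th entry replaced by $x$, and let $r^j=r^{j,\ur_j}$. Then $(r^{j,x},\lp)$ is a scenario for all $x\in[\lr_j,\ur_j]$. For $S\subseteq\J$, the vector $p^S$ agrees with $\up$ on $S$ and with $\lp$ elsewhere. Running times count arithmetic operations and comparisons.

Both criteria fit the following framework. A \emph{monotone cost} on a finite set $E$ assigns a value $c(e,S)\in\mathbb{R}\cup\{\infty\}$ to all $e\in S\subseteq E$, such that $c(e,S)\le c(e,S')$ for $S\subseteq S'$. The cost of an ordering $e_1,e_2,\dots$ of $E$ is $\max_i c(e_i,\{e_i,e_{i+1},\dots\})$. The next observation is the one behind Lawler's rule~\cite{Lawler73}.

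\begin{lemma}\label{lem:lawler}
For every nonempty $S\subseteq E$, every ordering costs at least $\min_{e\in S}c(e,S)$. In particular, repeatedly removing a cheapest element from the remaining set gives an optimal ordering.
\end{lemma}

\begin{pf}
If $e_i$ is the first element of $S$ in an ordering, then $S\subseteq\{e_i,e_{i+1},\dots\}$, so the ordering costs at least $c(e_i,S)$.\qed
\end{pf}

\section{Robust Absolute Criterion}
\label{sec:absolute}

Robust Absolute $1|r_j|C_{\max}$ asks for a schedule whose largest makespan over all scenarios is minimum. By~\eqref{eq:cmax}, this is the ordering problem for the monotone cost $c(j,S)=\max_{(r,p)}\{r_j+p(S)\}$.

\begin{theorem}
For each of $U_1$, $U_2$, $V_1$ and $V_2$, an optimal schedule for Robust Absolute $1|r_j|C_{\max}$ can be found in $O(n\log n)$ time.
\end{theorem}

\begin{pf}
By Lemma~\ref{lem:lawler}, it suffices to find a cheapest job of the remaining set $S$ in $O(\log n)$ time. For $U_1$ and $U_2$ we have $c(j,S)=\ur_j+\max_p p(S)$, so a job with smallest $\ur_j$ is cheapest. For $V_1$ we have
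\[
c(j,S)=\lp(S)+\min\{\lr_j+\Gamma,\ \ur_j+w(S)\},
\]
so we compare a job with smallest $\lr_j$ and a job with smallest $\ur_j$.

For $V_2$, pad the values $w_k$, $k\in S$, with zeros. Let $\sigma$ be the sum of the $\Gamma-1$ largest, and let $\theta$ be the $\Gamma$th largest, which a balanced search tree provides. Then
\[
c(j,S)=\lp(S)+\sigma+\max\{\ur_j,\ \lr_j+\theta\}.
\]
We thus need the smallest $\ur_j$ among the jobs with $\ur_j-\lr_j\ge\theta$ and the smallest $\lr_j$ among the others. A search tree with keys $\ur_j-\lr_j$ and subtree minima yields both.\qed
\end{pf}

\section{Robust Regret Criterion}
\label{sec:regret}

Robust Regret $1|r_j|C_{\max}$ asks for a schedule minimizing
\[
R(\pi)=\max_{(r,p)}\bigl\{C_{\max}(\pi,r,p)-M(r,p)\bigr\}.
\]
We denote the optimal value by $R^*$. By~\eqref{eq:cmax}, this is the ordering problem for the monotone cost
\[
F(j,S)=\max_{(r,p)}\bigl\{r_j+p(S)-M(r,p)\bigr\}.
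\]
As in~\cite{Bachtler20,Kasperski05}, the maximum can be restricted to special scenarios. Lowering $r_k$ for $k\ne j$, or $p_k$ for $k\notin S$, respects all budgets and does not decrease the expression. Raising $r_j$ does not decrease it either. In this section the uncertainty set is $Q\times P$ with $P\in\{P_1,P_2\}$, and therefore
\begin{align}\label{eq:FG}
F(j,S)=\ur_j+G(r^j,S),\qquad\text{where}\quad G(r,S)=\max_{p\in P}\{p(S)-M(r,p)\}.
\end{align}

We first show that $2n$ values of $F$ suffice to find an optimal schedule. For all $p$ and $x\ge\lr_j$,
\begin{align}\label{eq:sandwich}
\max\{M(\lr,p),x\}\le M(r^{j,x},p)\le\max\{M(\lr,p),x\}+p_j.
\end{align}
The left inequality is immediate. For the right one, take an optimal schedule for $(\lr,p)$ and move $j$ to the end.

\begin{lemma}\label{lem:dominance}
Let $j,k\in S$ be distinct, and let $x\ge\lr_j$ and $z\ge\lr_k$ satisfy $x\le z$. Then, for every~$p$,
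\begin{align}\label{eq:dominance}
x+p(S-k)-M(r^{j,x},p)\le z+p(S)-M(r^{k,z},p).
\end{align}
In particular, for separate budgets, $\ur_j\le\ur_k$ implies $F(j,S-k)\le F(k,S)$.
\end{lemma}

\begin{pf}
Applying~\eqref{eq:sandwich} first to $j$ and then to $k$ gives
\begin{align*}
x-M(r^{j,x},p)&\le\min\{x-M(\lr,p),0\}\\
&\le\min\{z-M(\lr,p),0\}\le z+p_k-M(r^{k,z},p).
\end{align*}
Adding $p(S-k)$ yields~\eqref{eq:dominance}. For the second claim, set $x=\ur_j$ and $z=\ur_k$ and maximize over $p\in P$.\qed
\end{pf}

Number the jobs so that $\ur_1\le\dots\le\ur_n$, and let $T_i=\{i+1,\dots,n\}$. For $0\le i<k\le n$, the \emph{block} $(i,k)$ is the sequence $k,i+1,i+2,\dots,k-1$. A \emph{block schedule} is a concatenation of blocks $(k_0,k_1),(k_1,k_2),\dots,(k_{s-1},k_s)$ with $k_0=0$ and $k_s=n$.

\begin{theorem}\label{thm:blocks}
For separate budgets, the regret of a block schedule is the maximum of $F(k,T_i)$ over its blocks $(i,k)$. Some block schedule is optimal, and
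\[
R^*=\max_{0\le i<n}\ \min_{k>i}F(k,T_i).
\]
\end{theorem}

\begin{pf}
The first job of block $(i,k)$ costs $F(k,T_i)$. Any other job $j$ of the block costs at most $F(j,T_i-k)$ by monotonicity, and hence at most $F(k,T_i)$ by Lemma~\ref{lem:dominance}. This proves the first statement.

Let $\lambda$ be the claimed value of $R^*$. Lemma~\ref{lem:lawler} gives $R^*\ge\lambda$. Conversely, start with $i=0$, append a block $(i,k)$ that minimizes $F(k,T_i)$, and continue with $i=k$. The resulting schedule has regret at most $\lambda$.\qed
\end{pf}

\begin{lemma}\label{lem:stack}
After sorting, an optimal block schedule and $R^*$ can be found with at most $2n$ evaluations of the form $F(k,T_i)$ and $O(n)$ further operations.
\end{lemma}

\begin{pf}
Put $D(0)=-\infty$ and $D(k)=\min_{i<k}\max\{D(i),F(k,T_i)\}$. By Theorem~\ref{thm:blocks}, $R^*=D(n)$, and the minimizing indices describe an optimal schedule. We evaluate the recursion with the standard device of a monotone stack.

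If $i<i'<k$ and $D(i')\le D(i)$, then $i'$ is at least as good a choice as $i$, because $T_{i'}\subseteq T_i$. When computing $D(k)$, we therefore need only the indices $i<k$ with $D(i)<D(i')$ for all $i<i'<k$. We keep them on a stack $0=i_1<\dots<i_s=k-1$, along which $D$ increases.

Scan the stack from the top until an index $i_t$ with $F(k,T_{i_t})>D(i_t)$ appears. This happens at $i_1$ at the latest. Each index $i$ above $i_t$ contributes $D(i)$ to the minimum. The index $i_t$ contributes $F(k,T_{i_t})$, and each index below it contributes at least as much. Hence
\[
D(k)=\min\{F(k,T_{i_t}),\ D(i_{t+1})\},
\]
where $D(i_{s+1})$ is read as $\infty$. As $D(i_t)<D(k)\le D(i_{t+1})$, the next stack arises by popping all indices above $i_t$ and pushing $k$. Every evaluation in this round but one is paid for by a pop, and each index is popped at most once.\qed
\end{pf}

Theorem~\ref{thm:blocks} and Lemma~\ref{lem:stack} hold, with the same proofs, for every nonempty compact set $P$ of processing time vectors. The budget matters only for evaluating $G(r,S)$, to which we now turn.

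Fix $r$ and $S$, and for this purpose index the jobs in ERD order for $r$. Let $v_k=w_k$ for $k\in S$ and $v_k=0$ otherwise. It suffices to consider $p=\lp+y$ with $0\le y\le v$. By~\eqref{eq:cmax}, $p(S)-M(r,p)$ equals
\begin{align}\label{eq:f}
f(y)=\min_{1\le t\le n}f_t(y),\qquad\text{where}\quad
f_t(y)=\lp(S)-r_t-\sum_{k\ge t}\lp_k+\sum_{k<t}y_k.
\end{align}

\begin{lemma}\label{lem:continuous}
For $P=P_1$,
\[
G(r,S)=\min\bigl\{\Gamma+\lp(S)-M(r,\lp),\ \ \up(S)-M(r,p^S)\bigr\}.
\]
\end{lemma}

\begin{pf}
Every feasible $y$ satisfies $\sum_{k<t}y_k\le\min\{\Gamma,\sum_{k<t}v_k\}$. Spending the budget on the jobs in the order $1,2,\dots$ attains this bound for all $t$ at once. Thus $G(r,S)=\min_t\min\{f_t(0)+\Gamma,f_t(v)\}=\min\{f(0)+\Gamma,f(v)\}$.\qed
\end{pf}

For $X\subseteq\J$, write $f(X)$ and $f_t(X)$ for the values at the vector that equals $v$ on $X$ and is zero elsewhere. Since $f$ is non-decreasing, $G(r,S)=\max_{|X|\le\Gamma}f(X)$ for $P=P_2$. The greedy algorithm finds this maximum exactly.

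\begin{lemma}\label{lem:greedy}
Let $P=P_2$. Start with $X=\emptyset$ and, $\Gamma$ times, replace $X$ by $X+e$, where $e\in\J$ maximizes $f(X+e)$. The final set satisfies $f(X)=G(r,S)$.
\end{lemma}

\begin{pf}
We show that after $i$ rounds there is a set $Y$, disjoint from $X$, with $|Y|\le\Gamma-i$ and $f(X\cup Y)\ge G(r,S)$. This is clear for $i=0$, and for $i=\Gamma$ it is the claim.

Let $e$ be chosen in the next round. If $Y=\emptyset$ or $e\in Y$, we continue with $Y-e$. Otherwise let $z$ be the last job of $Y$, and put $Y'=Y-z$. For $t\le z$, job $z$ does not contribute to $f_t$, so $f_t((X+e)\cup Y')\ge f_t(X\cup Y)\ge f(X\cup Y)$. For $t>z$, all of $Y'$ contributes, and the choice of $e$ gives
\[
f_t((X+e)\cup Y')=f_t(X+e)+v(Y')\ge f(X+z)+v(Y')\ge f(X\cup Y).
\]
Hence we may continue with $Y'$.\qed
\end{pf}

To implement the last two lemmas, we combine Vil\'{\i}m's tree for earliest completion times~\cite{Vilim04} with path copying~\cite{Driscoll89}.

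\begin{lemma}\label{lem:tree}
Sets $S\subseteq\J$ can be represented so that the following holds.
\begin{enumerate}[(a)]
\item The representation of $\J$ is built in $O(n\log n)$ time. That of $S-j$ is obtained from that of $S$ in $O(\log n)$ time, and the latter remains available.
\item Given the representation of $S$ and $r\in\{\lr,r^1,\dots,r^n\}$, the value $G(r,S)$ is computed in time $O(\log n)$ for $P_1$ and $O((\Gamma+1)\log n)$ for $P_2$.
\end{enumerate}
\end{lemma}

\begin{pf}
Take a balanced binary tree with one leaf for each of the $2n$ dates $\lr_j,\ur_j$, in sorted order. Each job occupies one of its two leaves and carries a processing time and a weight. For a set $I$ of consecutive leaves, let $\Sigma_I$ be the total processing time of the jobs in $I$, let $M_I$ be their optimal makespan, and let $W_I$ be their largest weight, stored with a job attaining it. If $I$ contains no job, then $M_I=W_I=-\infty$. When $I'$ directly follows $I$,
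\begin{gather*}
\Sigma_{I\cup I'}=\Sigma_I+\Sigma_{I'},\qquad W_{I\cup I'}=\max\{W_I,W_{I'}\},\\
M_{I\cup I'}=\max\{M_I+\Sigma_{I'},M_{I'}\}.
\end{gather*}
Every node stores these values for its leaves. A change at a leaf affects only the path to the root. Copying this path takes $O(\log n)$ time and preserves the old tree.

While descending from the root, we can maintain the three values for all leaves to the left, and for all leaves to the right, of the current node. Consider a monotone condition on a prefix $I$ that can be tested in constant time from the values of $I$ and of its complement $I'$. A single descent finds the shortest prefix satisfying it.

We represent $S$ by the sums $\lp(S)$ and $\up(S)$ and by two trees. The first holds $(\lr,\lp)$ with the weights $v$, and the second holds $(\lr,p^S)$. This gives~(a). Passing from $\lr$ to $r^j$ changes two leaves per tree. For $P_1$, the roots then contain the two makespans required by Lemma~\ref{lem:continuous}.

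For $P_2$, we run the greedy algorithm on the first tree. When a job joins $X$, we add its weight to its processing time and set its weight to zero. Let $p_k$ and $u_k$ be the current processing times and weights, indexed in leaf order. Put
\[
\Lambda_k=\max_{t\le k}\{r_t+p_t+\dots+p_n\},\qquad M=\Lambda_n.
\]
Adding $k$ to $X$ changes the optimal makespan to $\max\{M,\Lambda_k+u_k\}$. It therefore increases $f$ by $\min\{u_k,M-\Lambda_k\}$.

Let $k$ be the first job with $\max_{t\le k}u_t\ge M-\Lambda_k$. This condition is monotone, holds for $k=n$, and reads $W_I+M_I+\Sigma_{I'}\ge M$, so one descent finds $k$. Each job $t<k$ has gain $u_t$. Each job $t\ge k$ has gain at most $M-\Lambda_k$, while a heaviest job among $1,\dots,k$ has gain at least $M-\Lambda_k$. The best choice is thus $k$ or a heaviest job before $k$, and the descent provides both. Hence a round takes $O(\log n)$ time.\qed
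\end{pf}

Building the representations of $T_0,\dots,T_{n-1}$ and applying~\eqref{eq:FG} and Lemma~\ref{lem:stack} gives our main result.

\begin{corollary}\label{cor:main}
With uncertain release dates and processing times, an optimal schedule for Robust Regret $1|r_j|C_{\max}$ and its regret can be computed in time $O(n\log n)$ for $U_1$ and $O(\Gamma n\log n)$ for $U_2$.
\end{corollary}

No comparison-based algorithm beats the first bound, even without uncertainty. For unit jobs whose release dates are a permutation of $1,\dots,n$, only the sorted order is optimal.

\section{Robust Regret Criterion with a Shared Budget}
\label{sec:shared}

Under a shared budget, delaying a job leaves less budget for the processing times, so~\eqref{eq:FG} no longer holds. We replace the block structure by a weaker property, which says that a job from far down the list can always be followed by many others at no extra cost.

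Let $c$ be a monotone cost on $E$. A \emph{step} removes from the current set $S$ an element $e$ with $c(e,S)<\infty$, and it costs $c(e,S)$. A \emph{run} is a sequence of consecutive steps. A \emph{state} is a set reachable from $E$ by a run. A \emph{candidate system} assigns to each state $S$ and each $1\le m\le|S|$ a set $K_m(S)\subseteq S$ of at most $3m$ elements, with the following properties.
\begin{enumerate}[(i)]
\item Some $e\in K_1(S)$ has finite cost $c(e,S)$.
\item If $S'$ is reached from $S$ in at most $m-m'$ steps, then $K_{m'}(S')\subseteq K_m(S)$.
\item If $e\in S\setminus K_m(S)$ has finite cost, then some run of $m$ steps from $S$ removes first $e$ and then only elements of $K_m(S)$, and none of its steps costs more than $c(e,S)$.
\end{enumerate}

\begin{lemma}\label{lem:candidates}
Let a candidate system be given. Suppose that evaluating a cost, and performing a step while keeping the old state, take time $O(\tau)$. Suppose also that $K_m(S)$ and the run in~(iii) can be found in time $O(m\tau)$. Then an optimal ordering and its cost can be found in time $O(\tau|E|\log|E|)$.
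\end{lemma}

\begin{pf}
For a run with states $S_0,\dots,S_m$, let $\mu_i$ be the largest cost among its first $i$ steps, with $\mu_0=-\infty$. Call the run \emph{$K$-safe} if
\begin{align}\label{eq:safe}
\mu_{i+1}\le\max\{\mu_i,c(e,S_i)\}\qquad\text{for all }i<m\text{ and }e\in K\cap S_i.
\end{align}
A concatenation of $K$-safe runs is $K$-safe. By Lemma~\ref{lem:lawler} and induction on $i$, an $E$-safe run that removes all of $E$ is optimal.

We describe a recursive procedure. It receives a state $S$, a number $m$ and a set $K$ with $K_m(S)\subseteq K\subseteq S$. It returns a $K$-safe run of $m$ steps from $S$ that removes only elements of $K$. The initial call is $(E,|E|,E)$. For $m=1$ we remove a cheapest element of $K$, which is a step by~(i).

For $m>1$ put $K'=K_m(S)$. We call the procedure on $(S,\lceil m/2\rceil,K')$ and reach a state $S'$. We then call it on $(S',\lfloor m/2\rfloor,K'\cap S')$. Both calls are legal by~(ii). Together they give a $K'$-safe run $S_0,\dots,S_m$ that leaves $L=K\setminus K'$ untouched.

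Let $b_i=\min_{e\in L}c(e,S_i)$, with $b_i=\infty$ if $L=\emptyset$. If $b_i\ge\mu_{i+1}$ for all $i<m$, the run is $K$-safe and we return it. Otherwise, let $i$ be the least index with $b_i<\mu_{i+1}$, and let $e\in L$ attain $b_i$. By~(ii), $K_{m-i}(S_i)\subseteq K'$, so $e\notin K_{m-i}(S_i)$. We replace the last $m-i$ steps by the run that~(iii) provides for $e$.

The new run uses only elements of $K$, and we check~\eqref{eq:safe}. For the first $i$ steps it follows from $K'$-safety and the minimality of $i$. Step $i+1$ costs $b_i$, which is at most $c(e',S_i)$ for $e'\in L$. For $e'\in K'\cap S_i$, the old run gives $b_i<\mu_{i+1}\le\max\{\mu_i,c(e',S_i)\}$. The later steps cost at most $b_i$ and do not raise the maximum.

It remains to find $i$ quickly. For a fixed $e$, the condition $c(e,S_h)<\mu_{h+1}$ is monotone in $h$. Start with $i=m$. For each $e\in L$ in turn, decrease $i$ as long as $i>0$ and $c(e,S_{i-1})<\mu_i$. This ends with the required index, or with $i=m$ if there is none. Together with the search for $e$, it uses $O(m+|K|)$ evaluations. Every call has $|K|=O(m)$, so each of the $O(\log|E|)$ levels of the recursion takes time $O(\tau|E|)$.\qed
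\end{pf}

Consider first the set $V_1$. If job $j$ is released at time $x$, the processing times are left with the budget $\Gamma-(x-\lr_j)$. Lemma~\ref{lem:continuous} therefore gives
\[
F(j,S)=\max_{x\in[\lr_j,\ur_j]}\min\{A_j(x,S),B_j(x,S)\},
\]
where
\begin{align*}
A_j(x,S)&=\lr_j+\Gamma+\lp(S)-M(r^{j,x},\lp),\\
B_j(x,S)&=x+\up(S)-M(r^{j,x},p^S).
\end{align*}
Both functions are continuous on $x\ge0$. The first is non-increasing and the second is non-decreasing.

\begin{lemma}\label{lem:V1}
Let the uncertainty set be $V_1$, and let $k\in S$.
\begin{enumerate}[(a)]
\item The inequality $F(j,S-k)\le F(k,S)$ holds for all $j\in S-k$ with $\ur_j\le\ur_k$, or it holds for all $j\in S-k$ with $\lr_j\le\lr_k$.
\item Given the representation of $S$, the value $F(k,S)$ can be computed in $O(\log n)$ time.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Put $\lambda=F(k,S)$ and $M_0=M(\lr,\lp)$. For $x\in[\lr_j,\ur_j]$ and $z\in[\lr_k,\ur_k]$ we have
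\begin{align}
B_j(x,S-k)&\le B_k(z,S)&&\text{if }x\le z,\label{eq:B}\\
A_j(x,S-k)&\le A_k(z,S)&&\text{if }\lr_j\le\lr_k\text{ and }z\le\max\{M_0,x\}.\label{eq:A}
\end{align}
For~\eqref{eq:B}, apply~\eqref{eq:dominance} with $p=p^{S-k}$, and note that raising $p_k$ to $\up_k$ does not decrease the right-hand side. For~\eqref{eq:A}, note that~\eqref{eq:sandwich} gives
\[
M(r^{k,z},\lp)-\lp_k\le\max\{M_0,z\}\le\max\{M_0,x\}\le M(r^{j,x},\lp).
\]

If $B_k(\ur_k,S)\le\lambda$, then~\eqref{eq:B} with $z=\ur_k$ yields the first alternative. Otherwise $A_k(\ur_k,S)\le\lambda$, and we let $z\in[\lr_k,\ur_k]$ be minimal with $A_k(z,S)\le\lambda$. Take $j$ with $\lr_j\le\lr_k$ and any $x\in[\lr_j,\ur_j]$. If $z\le\max\{M_0,x\}$, then $A_j(x,S-k)\le\lambda$ by~\eqref{eq:A}. If not, then $z>x$ and $z>M_0\ge\lr_k$. On $[\lr_k,z)$ we have $A_k>\lambda$ and hence $B_k\le\lambda$. By continuity $B_k(z,S)\le\lambda$, so $B_j(x,S-k)\le\lambda$ by~\eqref{eq:B}. This proves the second alternative.

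(b) Delete $k$ from both trees. Let $x$ lie between the dates of the last leaf of a prefix $I$ and the first leaf of its complement $I'$. Then, for $p\in\{\lp,p^S\}$ and the corresponding tree,
\[
M(r^{k,x},p)=\max\{M_I+p_k+\Sigma_{I'},\ x+p_k+\Sigma_{I'},\ M_{I'}\}.
\]
If $A_k\le B_k$ at $\lr_k$, or $A_k\ge B_k$ at $\ur_k$, then that endpoint attains $F(k,S)$. Otherwise, a simultaneous descent in both trees finds the first leaf at whose date $A_k\le B_k$. Between this date and that of the preceding leaf, each function consists of at most two known linear pieces. A crossing point is found in constant time, and it attains $F(k,S)$.\qed
\end{pf}

Now consider $V_2$. Write $G_\Gamma$ for the function $G$ of $P_2$ with budget $\Gamma$, where budget zero is allowed. Either $r_j$ deviates, and then we may assume $r_j=\ur_j$, or it does not. Hence
\begin{align}\label{eq:V2}
F(j,S)=\max\bigl\{F'(j,S),\ \lr_j+G_\Gamma(\lr,S)\bigr\},\quad F'(j,S)=\ur_j+G_{\Gamma-1}(r^j,S).
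\end{align}
The cost $F'$ has the form~\eqref{eq:FG}, so Lemma~\ref{lem:dominance} applies to it.

\begin{theorem}\label{thm:shared}
An optimal schedule for Robust Regret $1|r_j|C_{\max}$ and its regret can be computed in time $O(n\log^2n)$ for $V_1$ and $O(\Gamma n\log^2n)$ for $V_2$.
\end{theorem}

\begin{pf}
Fix one order of the jobs by $\lr_j$ and one by $\ur_j$. For $V_1$, take $E=\J$ and $c=F$, and let $K_m(S)$ consist of the first $m$ jobs of $S$ in each of the two orders. Properties~(i) and~(ii) are clear. If $k\in S\setminus K_m(S)$, then $k$ comes after the first $m$ jobs in both orders. By Lemma~\ref{lem:V1}(a) and monotonicity, removing $k$ and then the first $m-1$ jobs in one of the two orders satisfies~(iii). We simply try both.

For $V_2$ we separate the two terms in~\eqref{eq:V2}. Let $E$ consist of the jobs and of one \emph{token} $t_j$ per job, with the tokens ordered by $\lr_j$. Call a job $j\in S$ \emph{free} in $S\subseteq E$ if $t_j\notin S$. Define
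\begin{align*}
c(t_j,S)&=\lr_j+G_\Gamma(\lr,S\cap\J)&&\text{if $t_j$ is the first token of $S$},\\
c(j,S)&=F'(j,S\cap\J)&&\text{if $j$ is free in $S$},
\end{align*}
and let all other costs be infinite. This cost is monotone.

Its optimal value is $R^*$. Indeed, in an ordering of finite cost every token precedes its job. By~\eqref{eq:V2} and monotonicity, deleting the tokens leaves a schedule whose regret is at most that cost. Conversely, given a schedule, insert before each job $j$ all tokens up to $t_j$ that are still missing, in their order. None of them costs more than the second term of~\eqref{eq:V2} for $j$.

Let $K_m(S)$ consist of the first $m$ tokens of $S$, their jobs, and the first $m$ free jobs of $S$ in the order by $\ur_j$. If fewer exist, we take all of them. Property~(i) holds because a nonempty state contains a token or a free job. For~(ii), the first $m'$ tokens of $S'$ are among the first $m$ tokens of $S$. Each of the first $m'$ free jobs of $S'$ was either among the first $m$ free jobs of $S$, or its token was removed on the way. In the latter case this token was among the first $m$ tokens of $S$. For~(iii), an element $e\notin K_m(S)$ of finite cost is a free job that comes after $m$ other free jobs. By Lemma~\ref{lem:dominance} and monotonicity, the first $m-1$ of them can follow $e$ at cost at most $c(e,S)$.

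In both cases we store a state by the representation of its job set, together with search trees for the ordered lists used above, again with path copying. A step then takes $O(\log n)$ time, and $K_m(S)$ is listed in $O(m\log n)$ time. By Lemmas~\ref{lem:tree} and~\ref{lem:V1}(b), Lemma~\ref{lem:candidates} applies with $\tau=\log n$ for $V_1$ and $\tau=\Gamma\log n$ for $V_2$.\qed
\end{pf}

\section{Robust Regret Criterion with a Large Discrete Budget}
\label{sec:lower}

With known processing times, both kinds of budget admit the same running time~\cite{Bachtler20}. We now give evidence that this changes when the processing times are uncertain.

In the \emph{weighted triangle problem} we are given integers $\omega_1(x,y)$, $\omega_2(y,z)$ and $\omega_3(z,x)$ of absolute value $N^{O(1)}$, for $x,y,z\in\{1,\dots,N\}$. The question is whether their sum is non-negative for some triple $(x,y,z)$. This includes detecting a triangle in a graph with $N$ vertices. The first step of our reduction encodes the problem as a sequence of updates, as is customary in lower bounds for dynamic problems~\cite{Abboud14}.

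\begin{theorem}\label{thm:lower}
Let $\beta\ge1$. Suppose that $R^*$ can be computed in time $O(n^\beta)$ for $U_2$, or for $V_2$, on instances with polynomially bounded integer data. Then the weighted triangle problem can be solved in time $O(N^{2\beta})$.
\end{theorem}

\begin{pf}
\emph{An array problem.} Let $\Omega$ be an integer larger than three times every absolute weight. Take an array with $m=N^2$ positions $(y,x)$ in lexicographic order, initially holding $\omega_1(x,y)+\Omega x$. An \emph{operation} adds an integer to a suffix of the array. For each pair $(z,s)$, in lexicographic order, we bring the entries to
\[
\omega_1(x,y)+\omega_2(y,z)+\omega_3(z,s)+\Omega(x-s).
\]
A new value of $z$ needs $N$ operations, since the change depends only on $y$. A new value of $s$ needs one. This makes $q\le2N^2$ operations in total.

At stage $(z,s)$, the entries with $x>s$ are positive and those with $x<s$ are negative. So more than $N(N-s)$ entries are non-negative exactly if some triple $(s,y,z)$ has non-negative weight. Put $\nu_h=N(N-s)$ if operation $h$ completes stage $(z,s)$, and $\nu_h=m$ otherwise.

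Number the positions $1,\dots,m$, and let operation $h$ add $\delta_h$ to the positions $b\ge b_h$. Let $\alpha^i_b$ be entry $b$ after $i$ operations, and let $\kappa_i$ be the number of $b$ with $\alpha_b^i\ge0$. We have to decide whether $\max_{1\le h\le q}(\kappa_h-\nu_h)>0$.

\emph{The scheduling instance.} Let $L\ge1$ be an integer bounding all $|\alpha_b^i|$ and $|\delta_h|$. Put
\[
\Gamma=m+3q,\qquad \Delta=2\Gamma m,\qquad W=100L\Delta.
\]
We create the following \emph{short} jobs. Each has $\lp_j=0$ and a \emph{level}.
\begin{itemize}
\item For $h=1,\dots,q$, job $h$ has level $b_h$ and $w_h=3W+\Delta\delta_h$.
\item For $b=1,\dots,m$, there are $2+3|\{h:b_h=b\}|$ \emph{fillers} of level $b$ with $w_j=W+m+1-b$.
\item There are $\Gamma$ fillers of level $m+1$ with $w_j=W$.
\end{itemize}
Let $I_0=0$ and
\[
I_b=bW+\Delta\alpha_b^0+\Delta/2+\sum_{h:\,b_h\le b}w_h\qquad(1\le b\le m).
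\]
Let $Z=I_{m+1}$ be $I_m$ plus the sum of all $w_j$. Then $I_0<I_1<\dots<I_{m+1}$. Jobs of level $b$ get $\lr_j=Z-I_b$. We add two \emph{long} jobs with $\lr_j=Z$ and a fixed processing time $Y$. With $e_b^i=|\{h\le i:b_h\le b\}|$, define
\[
\gamma_i=\sum_{h=i+1}^q w_h+(\Gamma-q+i)W+\sum_{b=1}^m(b-1+3e_b^i)\qquad(0\le i\le q).
\]
Set $\ur_h=2Z+\gamma_0-\gamma_h-\nu_h$ for $h\le q$. All other jobs get the upper bound $\ur_q$, and $Y=\ur_q$. We use $U_2$, where one release date may deviate.

We have $\gamma_{h-1}-\gamma_h=2W+\Delta\delta_h-3(m+1-b_h)\ge1.9W+m$. This recurrence lets us build the instance in $O(N^2)$ time, with $n=O(N^2)$ jobs and polynomially bounded data. It also shows that $\ur_1\ge2Z$ and $\ur_{h+1}\ge\ur_h+1.9W$ for $h<q$. In particular, we may take $1,\dots,q$ as the first jobs in the numbering of Theorem~\ref{thm:blocks}.

For a set $X$ of short jobs, let $X_b$ be its jobs of level at most $b$. Put
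\[
o(X)=\max_{0\le b\le m+1}\{w(X_b)-I_b\},\qquad g(S)=\max_X\{w(X)-o(X)\},
\]
where the second maximum is over all sets of at most $\Gamma$ short jobs of $S$. The ERD rule gives
\[
M(\lr,p^X)=Z+2Y+o(X),\qquad M(r^k,p^X)=Z+2Y+w(X\cap\{k\})+o(X-k).
\]
For the second identity, note that $Z\le\ur_k\le Y$, and that a long job and a job of each level keep their release dates. If $S$ contains both long jobs, it follows that
\begin{align}\label{eq:Fg}
G(\lr,S)=g(S)-Z,\qquad F(k,S)=\ur_k-Z+g(S-k).
\end{align}

\emph{Claim: $g(T_i)=\gamma_i+\kappa_i$ for $0\le i\le q$.} For $1\le b\le m$, let $n_b=b+3e_b^i$ if $\alpha_b^i\ge0$, and $n_b=b-1+3e_b^i$ otherwise. Let $X$, with $|X|\le\Gamma$, consist of the jobs $i+1,\dots,q$ and of fillers, $x_b$ of which have level at most $b$. Then
\[
w(X_b)-I_b=(x_b-b-3e_b^i)W-\Delta\alpha_b^i-\Delta/2+\rho_b
\quad\text{with}\quad 0\le\rho_b\le\Gamma m=\Delta/2.
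\]
This is at most $0$ if $x_b\le n_b$, and at least $\Delta/2$ if $x_b>n_b$.

In particular, $o$ vanishes on all subsets of $\{i+1,\dots,q\}$. These jobs have larger $w_j$ than any filler, so the greedy algorithm for $G(\lr,T_i)$ selects them first. By Lemma~\ref{lem:greedy}, some optimal $X$ contains them all. Since $w(X)-o(X)$ is non-decreasing in $X$, we may also assume $|X|=\Gamma$. Then
\[
w(X)-o(X)=\sum_{h=i+1}^q w_h+(\Gamma-q+i)W+\Bigl(\sum_{b=1}^m x_b-o(X)\Bigr).
\]
If some $x_b$ exceeds $n_b$, the bracket is at most $\Gamma m-\Delta/2=0$. Otherwise it equals $\sum_bx_b\le\sum_bn_b$. The choice $x_b=n_b$ for all $b$ is feasible: with $n_0=0$ we have $0\le n_b-n_{b-1}\le2+3|\{h:b_h=b\}|$, and $n_m\le m+3i\le\Gamma-q+i$. This proves the claim.

\emph{The optimal regret.} Let $i<q$. The claim gives $g(T_{i+1})\le g(T_i)-1.9W$, so by~\eqref{eq:Fg}
\[
F(i+1,T_i)\le\ur_{i+1}-Z+g(T_i)-1.9W.
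\]
For $k>i+1$ we have $g(T_i-k)\ge g(T_i)-w_k$. Moreover, $\ur_k-w_k\ge\ur_{i+1}-1.2W$, because $w_k\le3.1W$ for $k\le q$ and $w_k\le1.1W$ for $k>q$. Hence $k=i+1$ minimizes $F(k,T_i)$. For $k>i\ge q$, Lemma~\ref{lem:dominance} gives $F(k,T_i)\le F(k,T_q)\le F(q,T_{q-1})$. By Theorem~\ref{thm:blocks},
\[
R^*=\max_{1\le h\le q}\{\ur_h-Z+g(T_h)\}=Z+\gamma_0+\max_{1\le h\le q}(\kappa_h-\nu_h).
\]
Thus $R^*$ decides the array problem. Note also that $R^*\ge Z$, since $\ur_h\ge2Z$ and $g\ge0$.

For $V_2$, use the same jobs with the shared budget $\Gamma+1$. The first term in~\eqref{eq:V2} is the cost just analyzed. The second is at most $Z$, because $\lr_j\le Z$, $p(S)\le2Y+Z$ and $M(\lr,p)\ge Z+2Y$. So the optimal regret is unchanged.\qed
\end{pf}

\begin{corollary}
If $R^*$ can be computed in time $n^{1+o(1)}$ for $U_2$ or $V_2$, then the weighted triangle problem can be solved in time $N^{2+o(1)}$.
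\end{corollary}

To our knowledge, no such algorithm is known even for unweighted graphs. We do not claim a barrier at $\beta=3/2$, since all-pairs shortest paths, and with it the weighted triangle problem, can now be solved in truly subcubic time~\cite{Alman26}. Theorem~\ref{thm:lower} concerns the optimal value, and it does not cover algorithms that return only a schedule. The exact exponent for large discrete budgets remains open.

\end{document}
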